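\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\clip}{\operatorname{clip}}

\title{The Sharp Gain from Derandomizing Antisymmetric Bets\\ in Conditional Independence Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential model-X tests often bet on an antisymmetric comparison between a feature and a resampled dummy. In practice the bet is averaged over $B$ dummies, and it was recently observed that the log-optimal bet is no longer optimal after averaging. We ask how much e-power this \textit{derandomization} can add, and which bet should be averaged. For a fixed importance statistic, the optimal e-power can grow by a factor of $B$ and no more. When the statistic is optimized as well, the gain is bounded by a universal constant. The sharp factor is $1/\theta_B$, where $\theta_B>0$ solves $2^\theta+(1-1/B)^{B\theta}=2$. It is about $1.440$ for two dummies and increases only to about $2.284$. The proof rests on a new sharp entropy inequality on the complete graph. We also give the optimal e-variable for $B=\infty$ in closed form, characterize when it loses nothing against the likelihood ratio, and show that $B$ dummies recover all but a fraction $12/(B+4)$ of its e-power under every alternative.
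\end{abstract}

\section{Introduction}

A conditional independence test asks whether a feature $X$ says anything about a response $Y$ once the covariates $Z$ are known. Under the \textit{model-X} assumption \citep{candes}, we can sample from the law of $X$ given $Z$. Such a sample is called a \textit{dummy}, and under the null it cannot be told apart from the real feature.

\citet{shaer} turned this symmetry into a sequential test. They compute the loss of a predictor with the real feature and with a dummy, and they bet on an antisymmetric function of the two losses. To remove the noise of a single draw, they average the payoff over several dummies. This \textit{derandomization} is easy to implement and improves power.

\citet{source} identified the growth-rate optimal (GRO) antisymmetric bet for one dummy. They then found that its optimality does not survive averaging. In one of their Gaussian experiments, twenty dummies raise its e-power from $0.156$ to $0.205$, while a retuned coin-betting rule reaches $0.235$. They also study the GRO e-variable for joint exchangeability of all the copies. That e-variable is in general not an average of pairwise bets, so it does not describe what the procedure used in practice can achieve.

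This leaves two questions. \textit{How much can derandomization gain over the best bet with one dummy? And which bet should be averaged?} We answer the first exactly for every number of dummies. We answer the second exactly for infinitely many dummies, and up to a uniform relative error of order $1/B$ for $B$ of them. In particular, the best bet with one dummy always has more than $43.7\%$ of the e-power of any derandomized antisymmetric bet.

\section{Problem statement}

Let $K(\cdot\mid Z)$ be the model-X kernel and write $W=(Y,Z)$. All variables take values in Euclidean spaces. Fix an alternative $Q$ under which $X\mid Z\sim K$. Let $P$ be the null distribution that has the same law of $W$ and satisfies $X\mid W\sim K(\cdot\mid Z)$. We assume $Q\ll P$ and set
\[
L=L(X,W):=\frac{dQ}{dP},\qquad I:=\E_Q[\log L].
\]
Thus $\E_P[L\mid W]=1$. The \textit{e-power} of an e-variable $E$ is $\E_Q[\log E]$, the growth rate of the log-evidence on i.i.d.\ data. \citet{ghl} showed that $L$ is GRO for the model-X null. Its e-power $I$ is the conditional mutual information.

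Under both $P$ and $Q$, the dummies $\wt X=\wt X_1,\wt X_2,\dots$ are i.i.d.\ from $K(\cdot\mid Z)$ given $(X,W)$. A tilde on a function of $(X,W)$ means that $X$ is replaced by $\wt X$. A \textit{bet} is a measurable function $g$ with values in $[-1,1]$ such that $g(x,x',w)=-g(x',x,w)$. Its derandomized e-variables are
\[
E_B^g:=1+\frac1B\sum_{b=1}^B g(X,\wt X_b,W),\qquad
E_\infty^g:=1+\E[g(X,\wt X,W)\mid X,W].
\]
The bets of \citet{shaer} depend only on the pair $(T,\wt T)$, for a real-valued importance statistic $T=T(X,W)$. We define
\[
\Gamma_B^T:=\sup_{g\text{ a function of }(T,\wt T)}\E_Q[\log E_B^g],
\qquad
\Gamma_B:=\sup_{g}\E_Q[\log E_B^g].
\]
Since a Borel statistic may be injective, $\Gamma_B=\max_T\Gamma_B^T$. So $\Gamma_B$ is the e-power obtained when both the statistic and the bet are optimized.

The case of one dummy is understood. For $a,b\ge0$, with $0\log0=0$, let
\begin{equation}\label{eq:psi}
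\psi(a,b):=\max_{x,y\ge0,\ x+y\le2}\{a\log x+b\log y\}
=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}\ \ge0,
\end{equation}
where $\psi(0,0)=0$. Swapping $X$ and $\wt X$ gives $\E_Q[\log E_1^g]=\frac12\E_P[L\log(1+g)+\wt L\log(1-g)]$. Hence
\begin{equation}\label{eq:one}
\Gamma_1=\tfrac12\E_P[\psi(L,\wt L)],\qquad\text{attained by }g=\frac{L-\wt L}{L+\wt L},
\end{equation}
with $0/0=0$. This is the exchangeability GRO of \citet[Section 3.2]{source}, applied given $W$. \citet{ramdas} shows how to learn it in the two-sample problem.

For more dummies, Jensen's inequality gives $\Gamma_1\le\Gamma_2\le\dots\le\Gamma_\infty\le I$ \citep[see][Appendix B]{source}. We now quantify these inequalities. All proofs are in Appendix~\ref{app}.

\section{Analysis under the alternative}

\subsection{Gain for a fixed statistic}

If the statistic is imposed, the e-power can be almost proportional to the number of dummies.

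\begin{theorem}[Fixed statistic]\label{thm:fixed}
Let $1\le B'\le B<\infty$. For every bet $g$,
\[
\E_Q[\log E_B^g]\le\frac{B}{B'}\,\E_Q\bigl[\log E_{B'}^{(B'/B)g}\bigr].
\]
Consequently $\Gamma_B^T\le(B/B')\,\Gamma_{B'}^T$ for every $T$. The factor $B/B'$ cannot be improved, even for binary statistics.
\end{theorem}

In the extremal example, a disagreement between $T$ and $\wt T$ is rare, and the direction in which it points depends on $Z$. A bet that sees only $(T,\wt T)$ can stake very little on each dummy, so each further dummy is a fresh opportunity. The next result shows that a large gain is always due to information lost by the statistic.

\subsection{Gain for an optimized statistic}

Let $q_B:=(1-1/B)^B$ and $q_\infty:=\exp(-1)$. Define $\theta_B$ as the positive root of
\begin{equation}\label{eq:theta}
2^\theta+q_B^{\,\theta}=2.
\end{equation}
We have $\theta_1=1$. For $B\ge2$ the left side is strictly convex in $\theta$, equals $2$ at zero and has negative slope there, so the root is unique. It decreases with $B$ to $\theta_\infty\approx0.4378$. For two dummies, $2^{\theta_2}$ is the golden ratio.

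\begin{theorem}[Sharp gain]\label{thm:main}
For every kernel, every alternative and every $1\le B\le\infty$,
\[
\Gamma_B\le\Gamma_1/\theta_B .
\]
For each $B$, the constant is the best possible. Moreover, every $e(X,W)\in[0,2]$ with $\E_P[e\mid W]\le1$ satisfies $\E_Q[\log e]\le\Gamma_1/\theta_\infty$.
\end{theorem}

Table~\ref{tab} lists some values. The largest gain does not occur for uniformly weak signals, where it is $2B/(B+1)$ (Section~\ref{sec:ex}). It is approached by a signal that is \textit{rare} and of moderate size.

\begin{table}[ht]
\centering
\caption{Factor by which $B$ dummies multiply the optimal e-power.}\label{tab}
\smallskip
\begin{tabular}{llccccc}
\toprule
&&$B=2$&$3$&$5$&$20$&$\infty$\\
\midrule
Fixed statistic, sharp bound&$B$&2&3&5&20&$\infty$\\
Optimized statistic, bound from \eqref{eq:bc}&$\log_2(B+1)$&1.585&2&2.585&4.392&$\infty$\\
Optimized statistic, sharp bound&$1/\theta_B$&1.440&1.653&1.864&2.164&2.284\\
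Optimized statistic, weak signal&$2B/(B+1)$&1.333&1.5&1.667&1.905&2\\
\bottomrule
\end{tabular}
\end{table}

To prove the theorem, we let each of the $B+1$ copies play the role of the real feature in turn. The resulting e-values lie in $[0,2]$ and sum to $B+1$. This reduces the problem to a deterministic inequality.

\begin{theorem}[Capped entropy inequality]\label{thm:ineq}
Let $B\ge2$ and $k=B+1$. For all $L_1,\dots,L_k\ge0$ and all $e_1,\dots,e_k\in[0,2]$ with $\sum_ie_i\le k$,
\[
\sum_{i<j}\psi(L_i,L_j)\ \ge\ B\theta_B\sum_iL_i\log e_i .
\]
Equality holds for $L=((2/q_B)^{\theta_B},1,\dots,1)$ and $e=(2,1-1/B,\dots,1-1/B)$.
\end{theorem}

The closest earlier result is the entropy constant of the complete graph, computed by \citet[Theorem 1.1 and Remark 1.2]{bc}. With $\bar L$ the average of the $L_i$, it reads
\begin{equation}\label{eq:bc}
\sum_{i<j}\psi(L_i,L_j)\ge\frac{B}{\log_2(B+1)}\sum_iL_i\log\frac{L_i}{\bar L}.
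\end{equation}
This is the sharp inequality without the cap $e_i\le2$. Used in our reduction, it gives $\Gamma_B\le\log_2(B+1)\,\Gamma_1$, with a factor that diverges. Their proof is an induction and their extremizers are point masses. Our extremizer has full support and changes with $B$, and we use a variational argument instead.

The comparison in Theorem~\ref{thm:main} does not require knowing the alternative. A single bet with one dummy competes with a given derandomized bet under all alternatives at once.

\begin{corollary}\label{cor}
Let $g$ be a bet with $\sup|g|<1$, and let $1\le B\le\infty$. There is a bet $g^\circ$, depending only on $g$, $B$ and $P$, such that
\[
\E[\log E_1^{g^\circ}\mid X,W]\ \ge\ \theta_B\,\E[\log E_B^g\mid X,W]\qquad P\text{-a.s.}
\]
\end{corollary}

\subsection{Optimal derandomized e-variable}

We next solve the problem for $B=\infty$. Let $\ell_w$ be the quantile function of $L$ under $P$ given $W=w$. Define
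\[
C_w(v):=\int_0^{\sqrt v}\ell_w(u)\,du,\qquad v\in[0,1],
\]
and let $\check C_w$ be its greatest convex minorant, with right derivative $\check C_w'$. Let
\[
U:=P(\wt L<L\mid X,W)+\tfrac12P(\wt L=L\mid X,W)
\]
be the conditional mid-rank of $L$. Finally, set
\[
H:=\check C_W'(U^2),\qquad
E^\star:=\begin{cases}L/H,&L>0,\\ 2U,&L=0.\end{cases}
\]
We write $\clip(t)=\max(-1,\min(t,1))$.

\begin{theorem}[Optimal e-variable]\label{thm:opt}
The following hold.
\begin{enumerate}
\item[\rm(i)] \textbf{Optimality.} There is a bet $g^\star$ with $E_\infty^{g^\star}=E^\star$ a.s., and $\E_Q[E_B^g/E^\star]\le1$ for every bet $g$ and every $B\le\infty$. Hence $\Gamma_\infty=\E_Q[\log E^\star]$ and $I-\Gamma_\infty=\E_Q[\log H]$.
\item[\rm(ii)] \textbf{No loss.} $\Gamma_\infty=I$ if and only if, almost surely, $\int_0^u\ell_W(s)\,ds\ge u^2$ for all $u\in[0,1]$.
\item[\rm(iii)] \textbf{Sign bet.} If $\ell_W(u)/u$ is almost surely nondecreasing in $u$, then $E^\star=2U$ and the bet $\operatorname{sign}(L-\wt L)$ attains $\Gamma_\infty$.
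\item[\rm(iv)] \textbf{Coin-betting.} $\Gamma_\infty$ is also the supremum over the bets $\lambda\clip(\wt T-T)$, with $\lambda\in(0,1)$ and $T$ an arbitrary statistic.
\end{enumerate}
\end{theorem}

Part (i) is the numeraire property of \citet{numeraire} within our class. It gives the exact cost of using antisymmetric bets that remains after infinitely many dummies. By (ii), this cost vanishes precisely when the conditional null law of $L$ is smaller in convex order than the uniform law on $[0,2]$. By (iv), when $B=\infty$ nothing is gained by searching over the shape of $g$, provided that the statistic is tuned.

Several ingredients are classical. The possible functions $E_\infty^g/2$ are the score functions of tournaments, or equivalently the interim winning probabilities of two-bidder auctions \citep{landau,border}. Passing to a convex minorant is the ironing of \citet{myerson}. Part (iv) parallels the fact that Bradley--Terry models approximate all mean score sequences \citep{ak}. \citet{saha} obtain optimal e-variables as transforms of the likelihood ratio under other constraints. What is new here is the link with derandomization and the resulting solution. Our proof is self-contained.

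\subsection{Number of dummies}

By Theorem~\ref{thm:fixed}, no number of dummies is sufficient for all fixed statistics, because doubling it may nearly double the e-power. For an optimized statistic, the number required does not depend on the signal.

\begin{theorem}[Uniform approximation]\label{thm:finite}
The bet $g^\star$ can be chosen so that, for every finite $B$ and $\lambda=B/(B+4)$,
\[
\Gamma_B\ \ge\ \E_Q\bigl[\log E_B^{\lambda g^\star}\bigr]\ \ge\ \Bigl(1-\frac{12}{B+4}\Bigr)\Gamma_\infty .
\]
\end{theorem}

The weak-signal example of Section~\ref{sec:ex} shows that the order $1/B$ is optimal. We have not optimized the constant $12$.

\section{Analysis under the null}

\citet{source} associate derandomized bets with joint exchangeability of the feature and its dummies. These bets are valid for a larger null. Let $J$ be uniform on $\{1,\dots,B\}$ and independent of the data, and define
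\[
\mathcal P_B^{\mathrm{pair}}:=\Bigl\{\text{laws of }(X,\wt X_1,\dots,\wt X_B,W):\ (X,\wt X_J,W)\overset{\mathrm d}=(\wt X_J,X,W)\Bigr\}.
\]
This null allows any dependence between the dummies. It covers, for example, reversible Markov chains started at $X$, a setting that \citet{br} study for $p$-values.

\begin{proposition}\label{prop:null}
Every $E_B^g$ with $B<\infty$ is an e-variable for $\mathcal P_B^{\mathrm{pair}}$. If $(X,W)$ ranges over a finite set, then every e-variable for $\mathcal P_B^{\mathrm{pair}}$ is pointwise at most some $E_B^g$.
\end{proposition}

This is an application of the duality for hypotheses defined by finitely many constraints \citep{clerico,constraints}. It shows that, on finite spaces, $\Gamma_B$ is the GRO value for $\mathcal P_B^{\mathrm{pair}}$. Theorem~\ref{thm:main} then limits \textit{every} e-variable that relies only on pairwise exchangeability.

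\begin{remark}
Antithetic or stratified sampling cannot exceed the bound $\Gamma_1/\theta_\infty$ either, where $\Gamma_1$ is still given by \eqref{eq:one}. Suppose the dummies are generated from $(X,W)$ by any mechanism that makes each pair $(X,\wt X_b)$ exchangeable given $W$ under $P$. Then $e=\E[E_B^g\mid X,W]$ lies in $[0,2]$ and $\E_P[e\mid W]=1$. Jensen's inequality and the last claim of Theorem~\ref{thm:main} give the bound.
\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{Weak signals.} Fix $P$ and let $L=1+\delta\xi$, with $\xi$ bounded and nonzero. For small $\delta$ the function $L-\wt L$ is a bet and its derandomization is $L$, so $\Gamma_\infty=I$. As $\delta\to0$,
\begin{equation}\label{eq:weak}
\Gamma_B=\frac{B}{B+1}\,I\,(1+o(1)).
\end{equation}
The bet $\frac{B}{B+1}(L-\wt L)$ achieves this. The optimal stake thus doubles between one dummy and infinitely many. This agrees with the finding of \citet{source} that the bet must be retuned.

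\paragraph{Binary channel.} Let $X$ be a fair bit, and let $Y$ be a noisy copy that is correct with probability $p\ge1/2$. Then $\Gamma_1=I/2$. For $p\le3/4$ we have $E^\star=L$, so derandomization exactly doubles the e-power. For $p>3/4$, $E^\star$ equals $3/2$ when $X=Y$ and $1/2$ otherwise. In that case $\Gamma_\infty=p\log3-\log2<I$.

\paragraph{Power alternatives.} Let $\ell_w(u)=(r+1)u^r$ with $r>0$, so that $C_w(v)=v^{(r+1)/2}$. For $r\le1$ there is no loss. For $r\ge1$ the sign bet is optimal and $\Gamma_\infty=\log2-1/(r+1)$.

\section{Discussion}

Derandomization can remove Monte Carlo noise, and it can compensate for a statistic that hides information from the bet. Our results bound the first effect by a universal constant, while the second can be linear in $B$. If $\Gamma_B^T$ exceeds $\Gamma_1^T/\theta_B$, then $\Gamma_1>\Gamma_1^T$, so a better statistic exists already for one dummy.

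All the optima studied here are population quantities. We have not addressed the error made in learning the statistic or the kernel. We also do not have a formula for the optimal bet when $2\le B<\infty$. For those values we have the sharp comparison of Theorem~\ref{thm:main} and the approximation of Theorem~\ref{thm:finite}.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proofs}\label{app}

Both sharpness examples use the following \textit{circle model}. Let $X$ be uniform on $[0,1)$, let $N$ have density $\nu$ on $[0,1)$, and let $X,N,Z$ be independent. Put $Y=X+N\bmod1$. Then $N=Y-X\bmod1$ is a function of the data and $L=\nu(N)$. The dummy residuals $\wt N_b=Y-\wt X_b\bmod1$ are i.i.d.\ uniform and independent of $(X,W)$.

We also use that the bets form a closed, bounded, convex subset of $L^2$ of the law of $(X,\wt X,W)$ under $P$. Indeed, an almost sure limit of bets becomes a bet after a change on a null set. This set is therefore weakly compact.

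\subsection{Fixed statistic (Theorem~\ref{thm:fixed})}

\begin{proof}
Condition on $(X,W)$. Let $\xi_b=g(X,\wt X_b,W)/B$ and $\varphi(s)=\E[\exp(-s\xi_1)\mid X,W]$. For $j\le B$ we have $E_j^{(j/B)g}=1+\xi_1+\dots+\xi_j\in[0,2]$. Frullani's formula $\log z=\int_0^\infty(\exp(-s)-\exp(-sz))\,ds/s$ gives
\[
\frac1j\,\E\bigl[\log E_j^{(j/B)g}\mid X,W\bigr]=\int_0^\infty\exp(-s)\,\frac{1-\varphi(s)^j}{j}\,\frac{ds}{s}.
\]
The integrals can be exchanged because the integrand in Frullani's formula is bounded above by its integrable value at $z=2$. Since $j\mapsto\varphi^j$ is convex, $(1-\varphi^j)/j$ is nonincreasing in $j$. Comparing $j=B$ with $j=B'$ and taking $\E_Q$ proves the inequality.

For sharpness, fix $0<x<1/B$. Take the circle model with $N$ uniform on $[\epsilon,1)$ and $Z\in\{0,1\}$, where $Q(Z=0)=(1+x)/2$. Let $T=|Z-\ind\{N<\epsilon\}|$. Under $Q$ we have $T=Z$, and each $\wt T_b$ differs from $Z$ independently with probability $\epsilon$. A bet on $(T,\wt T)$ is determined by $y=g(0,1)$. Hence
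\[
\Gamma_1^T=\epsilon\max_{|y|\le1}\Bigl\{\frac{1+x}2\log(1+y)+\frac{1-x}2\log(1-y)\Bigr\}=:\epsilon\,d,
\]
where $d>0$ and the maximum is at $y=x$. With $B$ dummies, choose $y=Bx<1$. Exactly one dummy differs from $Z$ with probability $B\epsilon+O(\epsilon^2)$, and more than one with probability $O(\epsilon^2)$. So $\Gamma_B^T\ge B\epsilon d+O(\epsilon^2)$. Since $\Gamma_{B'}^T\le B'\epsilon d$, letting $\epsilon\to0$ finishes the proof.
\end{proof}

\subsection{Capped entropy inequality (Theorem~\ref{thm:ineq})}

We begin with a one-variable estimate. For $\gamma>0$ and $0<t<1$, let
\[
F_\gamma(t):=2^{\gamma(1+t)}+(1-t)^{\gamma(1+t)/t},\qquad\gamma_B:=\frac{B\theta_B}{B+1}.
\]
The number $F_\gamma(1/B)$ is the left side of \eqref{eq:theta} at $\theta=\gamma(B+1)/B$. It equals $2$ at $\gamma=\gamma_B$, and it exceeds $2$ exactly when $\gamma>\gamma_B$.

\begin{lemma}\label{lem:scalar}
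Let $B\ge2$. Then $\gamma_B<1/2$. Moreover, $F_{\gamma_B}(m/n)\le2$ for all integers $1\le m<n$ with $m+n=B+1$.
\end{lemma}

\begin{proof}
For $B=2,3$ the only choice is $m/n=1/B$, where equality holds. Also $F_{1/2}(1/2)=2^{3/4}+2^{-3/2}>2$ and $F_{1/2}(1/3)=2^{2/3}+4/9>2$, so $\gamma_2,\gamma_3<1/2$.

For $B\ge4$, we first show that $F_\gamma$ is decreasing whenever $\gamma\le0.455$. Put
\[
\tau=-\log(1-t)=\sum_{j\ge1}\frac{t^j}j,\qquad R=\frac\tau t=\sum_{j\ge0}\frac{t^j}{j+1}.
\]
Comparing coefficients gives
\[
\tau'+R'\ge\frac{3}{2(1-t)}=\frac32\exp(\tau),\qquad t\log2+R-1\le\Bigl(\frac12+\log2\Bigr)\tau .
\]
Now $F_\gamma'/\gamma=2^{\gamma(1+t)}\log2-(\tau'+R')\exp(-\gamma(\tau+R))$. By the first bound, this is negative as soon as
\[
\gamma\bigl[(1+t)\log2+\tau+R\bigr]<\log\frac{3}{2\log2}+\tau .
\]
By the second bound, the left side is at most $\gamma(1+\log2)+\gamma(\frac32+\log2)\tau$. The claim follows from
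\[
0.455\,(1+\log2)<0.771<\log\frac3{2\log2},\qquad0.455\Bigl(\frac32+\log2\Bigr)<0.998 .
\]
Finally, $F_{0.455}(1/B)\ge F_{0.455}(1/4)>1.483+0.519>2$. Hence $\gamma_B<0.455$, and $F_{\gamma_B}$ is decreasing. Since $m/n\ge1/B$, we get $F_{\gamma_B}(m/n)\le F_{\gamma_B}(1/B)=2$.
\end{proof}

We now show that a counterexample to the theorem could be taken to have only two values. Counting the roots of the first-order condition is an idea used by \citet{dsc} for the log-Sobolev constant of the complete graph. Here it leaves three values, and the second variation removes one.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Let $c=B\theta_B=k\gamma_B$, so that $c<k/2$ by Lemma~\ref{lem:scalar}. Define
\[
\Phi(L,e):=\sum_{i<j}\psi(L_i,L_j)-c\sum_iL_i\log e_i\in(-\infty,\infty].
\]
This function is lower semicontinuous, and homogeneous of degree one in $L$. It attains its minimum over the admissible pairs with $\sum_iL_i=1$. Suppose that the minimum is negative, and let $(L,e)$ be a minimizer.

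\medskip\noindent\textbf{Step 1 (normalization).}
Let $p$ be the number of positive $L_i$. Since $\psi(a,0)=a\log2$, $\psi\ge0$ and $e_i\le2$, we have $\Phi\ge(k-p-c)\log2$. Hence $p>k-c>k/2$. There is thus an $s>0$ with $\sum_i\min(L_i/s,2)=k$. The number $\min(L_i/s,2)$ maximizes $L_i\log x-sx$ over $x\in[0,2]$, so these numbers form an optimal choice of $e$. After dividing $L$ by $s$, we may assume that
\[
e_i=\min(L_i,2),\qquad\sum_ie_i=k,
\]
and that $(L,e)$ minimizes $\Phi$ among the admissible pairs with the same value of $\sum_iL_i$.

\medskip\noindent\textbf{Step 2 (no zero coordinates).}
Suppose $L_i=0$, and pick $j$ with $L_j>0$. Add $\epsilon$ to both $L_i$ and $e_i$, and subtract it from both $L_j$ and $e_j$. For $b>0$ we have $\psi(\epsilon,b)=\psi(0,b)+\epsilon\log\epsilon+O(\epsilon)$. So $\Phi$ changes by $(p-c)\epsilon\log\epsilon+O(\epsilon)$. This is negative for small $\epsilon$ because $p>c$, a contradiction.

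\medskip\noindent\textbf{Step 3 (optimality conditions).}
Define
\[
\Lambda(x):=\sum_{j=1}^k\log\frac{2x}{x+L_j},\qquad S(x):=x\Lambda'(x)=\sum_{j=1}^k\frac{L_j}{x+L_j}.
\]
Varying $L$ with $e$ fixed shows that $\partial\Phi/\partial L_i=\Lambda(L_i)-c\log\min(L_i,2)$ does not depend on $i$. The function $\Lambda$ is strictly increasing, so all coordinates with $L_i\ge2$ have a common value $z$. Let $m\ge0$ be their number, and put $z=2$ if there are none. The function $\Lambda$ is also strictly concave in $\log x$, so the coordinates with $L_i<2$ take at most two values. At least one such coordinate exists because $\sum_ie_i=k$.

Let $\delta\in\mathbb R^k$ have zero sum and be supported on $\{i:L_i<2\}$. The pair $(L+\epsilon\delta,e+\epsilon\delta)$ is admissible for small $|\epsilon|$. The second derivative of $\Phi$ along this line must be nonnegative, that is,
\begin{equation}\label{eq:hess}
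\mathcal H(\delta):=\sum_{i<j}\frac{L_iL_j}{L_i+L_j}\Bigl(\frac{\delta_i}{L_i}-\frac{\delta_j}{L_j}\Bigr)^2-c\sum_i\frac{\delta_i^2}{L_i}\ \ge0 .
\end{equation}

\medskip\noindent\textbf{Step 4 (only one value lies below the cap).}
Suppose that two values $a<b<2$ occur. Let $\zeta$ be a random variable with $\log\zeta$ uniform on $[\log a,\log b]$. The first-order condition gives
\[
c=\frac{\Lambda(b)-\Lambda(a)}{\log b-\log a}=\E[S(\zeta)]>S(b).
\]
If $b$ occurred twice, taking $\delta=+1$ and $-1$ on two such coordinates would give $\mathcal H(\delta)=2(S(b)-c)/b<0$. So $b$ occurs once. Let $n$ be the multiplicity of $a$, so that $k=n+1+m$. Set
\[
\alpha:=\E\Bigl[\frac a{a+\zeta}\Bigr],\qquad\beta:=\frac a{a+b},\qquad\text{so that }\beta<\alpha<\tfrac12 .
\]
Since $ab/\zeta$ has the law of $\zeta$, we have $\E[b/(b+\zeta)]=1-\alpha$. Using $z>b$,
\begin{equation}\label{eq:c}
c=n\alpha+(1-\alpha)+m\,\E\Bigl[\frac z{z+\zeta}\Bigr]\ \ge\ \frac k2+(m+1-n)\Bigl(\frac12-\alpha\Bigr).
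\end{equation}
As $c<k/2$, this forces $m+1<n$.

Now take $\delta=1$ on the coordinate equal to $b$, and $\delta=-1/n$ on those equal to $a$. Put $V=\sum_i\delta_i^2/L_i=1/b+1/(na)$. In the first sum of \eqref{eq:hess}, the pairs with values $\{a,b\}$ contribute
\[
n\,\frac{ab}{a+b}\,V^2=(n\beta+1-\beta)V .
\]
The pairs that contain a coordinate equal to $z$ contribute
\[
m\sum_i\frac z{z+L_i}\,\frac{\delta_i^2}{L_i}\le m\,\frac z{z+a}\,V .
\]
The other pairs contribute zero. Substituting the equality in \eqref{eq:c},
\[
\frac{\mathcal H(\delta)}V\le-(n-1)(\alpha-\beta)+m\,\E\Bigl[\frac z{z+a}-\frac z{z+\zeta}\Bigr].
\]
The expression in the expectation equals $(\zeta-a)/(z+a+\zeta+a\zeta/z)$. It is nonincreasing in $z$ for $z\ge b$, because $b^2\ge a\zeta$. At $z=b$ its expectation is $(1-\beta)-(1-\alpha)=\alpha-\beta$. Therefore
\[
\mathcal H(\delta)/V\le(m+1-n)(\alpha-\beta)<0,
\]
which contradicts \eqref{eq:hess}.

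\medskip\noindent\textbf{Step 5 (two values).}
We are left with $m$ coordinates equal to $z$ and $n=k-m$ coordinates equal to some $a\in(0,2)$. The identity $2m+na=k$ gives $a=1-t$ with $t=m/n$, so $m<n$. If $m=0$, then all $L_i$ and $e_i$ equal $1$ and $\Phi=0$. Otherwise, let $x=2^{c/n}$ and $y=a^{c/m}$. By Lemma~\ref{lem:scalar}, $x+y=F_{\gamma_B}(t)\le2$. Then \eqref{eq:psi} yields
\[
\sum_{i<j}\psi(L_i,L_j)=mn\,\psi(z,a)\ge mn\,(z\log x+a\log y)=c\,(mz\log2+na\log a).
\]
In both cases $\Phi\ge0$, a contradiction. This proves the inequality.

For the equality case, let $r=(2/q_B)^{\theta_B}$. By \eqref{eq:theta}, $2r/(r+1)=2^{\theta_B}$ and $2/(r+1)=q_B^{\theta_B}$. Thus
\begin{equation}\label{eq:eq}
\psi(r,1)=\theta_B\,(r\log2+\log q_B)>0 .
\end{equation}
Multiplying by $B$ gives the stated equality. Note that \eqref{eq:eq} also holds for $B=\infty$.
\end{proof}

\subsection{Sharp gain (Theorem~\ref{thm:main} and Corollary~\ref{cor})}

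\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove that, for every bet $g$ and every nonnegative $L\in L^1(P)$, normalized or not,
\begin{equation}\label{eq:unnorm}
\theta_B\,\E_P[L\log E_B^g]\le\tfrac12\E_P[\psi(L,\wt L)].
\end{equation}
By \eqref{eq:one}, this gives the upper bound. For $B=1$ it follows from \eqref{eq:psi} by symmetrization.

For $2\le B<\infty$, relabel $(X,\wt X_1,\dots,\wt X_B)$ as $(X_1,\dots,X_k)$. Under $P$ these variables are i.i.d.\ given $W$. Put
\[
L_i=L(X_i,W),\qquad e_i=1+\frac1B\sum_{j\ne i}g(X_i,X_j,W).
\]
Then $e_i\in[0,2]$, and $\sum_ie_i=k$ by antisymmetry. Taking expectations in Theorem~\ref{thm:ineq} gives $\binom k2\E_P[\psi(L,\wt L)]\ge kB\theta_B\,\E_P[L\log E_B^g]$, which is \eqref{eq:unnorm}.

Next, let $e(X,W)\in[0,2]$ satisfy $\E_P[e\mid W]\le1$. Let $M_k=\max(1,\frac1k\sum_ie(X_i,W))$ and apply Theorem~\ref{thm:ineq} with $e_i=e(X_i,W)/M_k$. This gives
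\[
\theta_{k-1}\bigl(\E_P[L\log e]-\E_P[L\log M_k]\bigr)\le\tfrac12\E_P[\psi(L,\wt L)].
\]
We have $1\le M_k\le2$, and $M_k\to1$ a.s.\ by the conditional law of large numbers. Dominated convergence proves the last claim of the theorem. The choice $e=E_\infty^g$ proves \eqref{eq:unnorm} for $B=\infty$.

For sharpness, let $2\le B\le\infty$ and $r=(2/q_B)^{\theta_B}$. Take the circle model with $\nu$ proportional to $r$ on $[0,\epsilon)$ and to $1$ elsewhere. By \eqref{eq:one}, $\Gamma_1=\epsilon\,\psi(r,1)+O(\epsilon^2)$. Let $T=\ind\{N<\epsilon\}$ and $g=\lambda(T-\wt T)$ with $0<\lambda<1$. Then $Q(T=1)=r\epsilon+O(\epsilon^2)$, and the $\wt T_b$ are independent Bernoulli$(\epsilon)$ variables. Hence
\[
\E_Q[\log E_B^g]=\epsilon\bigl[r\log(1+\lambda)+B\log(1-\lambda/B)\bigr]+O(\epsilon^2),
\]
where $B\log(1-\lambda/B)$ is read as $-\lambda$ if $B=\infty$. Let $\epsilon\to0$ and then $\lambda\to1$. By \eqref{eq:eq}, the ratio to $\Gamma_1$ tends to $1/\theta_B$.
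\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mathcal C$ be the set of $f\in L^2(P)$ such that $f\le\E[\log E_1^{h}\mid X,W]$ a.s.\ for some bet $h$. It is convex by concavity of the logarithm.

It is also closed. Let $f_n\to f$ in $L^2$, with associated bets $h_n$. By weak compactness and Mazur's lemma, there are convex combinations of the tails of $(f_n,h_n)$ that converge a.s.\ to $(f,h)$ for some bet $h$. Since $\log E_1^{h'}\le\log2$ for every bet $h'$, the conditional reverse Fatou lemma gives $f\in\mathcal C$.

The function $f_0=\theta_B\E[\log E_B^g\mid X,W]$ is bounded. Suppose $f_0\notin\mathcal C$. By separation, there is an $L\in L^2(P)$ with $\E_P[Lf_0]>\sup_{f\in\mathcal C}\E_P[Lf]$. The set $\mathcal C$ is stable under subtracting nonnegative elements of $L^2(P)$, so $L\ge0$. The bets $\lambda(L-\wt L)/(L+\wt L)$ with $\lambda\uparrow1$ show that the supremum is at least $\frac12\E_P[\psi(L,\wt L)]$. This contradicts \eqref{eq:unnorm}.
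\end{proof}

\subsection{Optimal e-variable (Theorem~\ref{thm:opt})}

\begin{lemma}\label{lem:iron}
Almost surely under $P$, we have $H>0$ on $\{L>0\}$, $L=HE^\star$ and $0\le E^\star\le2$. Moreover $\E_P[E^\star\mid W]=1$ and $\E_P[\max(H,\wt H)]=1$. For every event $A$ determined by $(X,W)$,
\begin{equation}\label{eq:landau}
\E_P[E^\star\ind_A\mid W]\ge P(A\mid W)^2 .
\end{equation}
\end{lemma}

\begin{proof}
All the objects are jointly measurable, since $\check C_w$ is the supremum of the affine minorants of $C_w$ with rational coefficients. Fix $w$ and drop it from the notation. The function $\check C$ is continuous, with $\check C(0)=0$ and $\check C(1)=1$. It is affine on each component of the open set $\{\check C<C\}$.

Let $u_0=P(L=0\mid W=w)<1$ and $\eta(u)=\check C'(u^2)$. On $[0,u_0^2]$ both $C$ and $\check C$ vanish. For $v_1>u_0^2$, the function $v\mapsto C(v_1)(v-v_1)_+$ is a convex minorant of $C$, and $C(v_1)>0$. Hence $\eta=0$ on $(0,u_0)$ and $\eta>0$ on $(u_0,1)$. Define $e(u)=u_0$ on the first interval and $e(u)=\ell(u)/\eta(u)$ on the second.

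On an open interval where $\ell$ is a positive constant, the corresponding piece of $C$ is strictly concave. It cannot touch $\check C$ there, so $\eta$ is constant on that interval. It follows that $(L,H,E^\star)$ has the conditional law of $(\ell(V),\eta(V),e(V))$, with $V$ uniform on $(0,1)$. In particular $L=HE^\star$. As $\eta$ is nondecreasing,
\[
\E_P[\max(H,\wt H)\mid W=w]=\int_0^12u\,\eta(u)\,du=\check C(1)=1 .
\]

Call \textit{blocks} the interval $(0,u_0)$ and the components of $\{u:\check C(u^2)<C(u^2)\}$. They are disjoint. On each block $(u_1,u_2)$, the function $e$ is nondecreasing and
\[
\int_{u_1}^ue(s)\,ds\ge u^2-u_1^2\quad\text{for }u_1\le u\le u_2,\qquad\text{with equality at }u=u_2 .
\]
This is immediate on $(0,u_0)$. On the other blocks $\eta$ is constant, and it follows on dividing $C(u^2)-C(u_1^2)\ge\check C(u^2)-\check C(u_1^2)=\eta\,(u^2-u_1^2)$ by $\eta$. Outside the blocks, the nonnegative function $C-\check C$ vanishes at $u^2$. Its derivative is therefore zero wherever it exists, which gives $e(u)=2u$ a.e.\ there. Summing, $\int_0^1e=1$.

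Given a measurable $D\subset(0,1)$, form $D'$ by replacing the part of $D$ in each block with an initial segment of that block of equal length. Then
\[
\int_De\ \ge\int_{D'}e\ \ge\int_{D'}2u\,du\ \ge|D|^2 .
\]
Thus the quantile function of $e(V)$ has integral at least $p^2$ over $(0,p)$, for every $p$. This implies \eqref{eq:landau}. Applying \eqref{eq:landau} to the complement of $A$ gives $\E_P[E^\star\ind_A\mid W]\le2P(A\mid W)$, so $E^\star\le2$.
\end{proof}

\begin{lemma}\label{lem:impl}
Let $\mu=E^\star-1$. For each $\rho>0$ there is a $\phi_\rho\in L^2(P)$ such that the bet $g_\rho=\clip(\phi_\rho-\wt\phi_\rho)$ satisfies $\E_P[(E_\infty^{g_\rho}-E^\star)^2]\le\rho/8$. There is also a bet $g^\star$ with $E_\infty^{g^\star}=E^\star$ a.s.\ and
\begin{equation}\label{eq:three}
\E_P[(g^\star)^2\mid W]\le3\,\E_P[\mu^2\mid W].
\end{equation}
\end{lemma}

\begin{proof}
All expectations are under $P$. Let $\phi\in L^2(P)$ and $p_t=P(\phi\le t\mid W)$. By \eqref{eq:landau} and $\E[\mu\mid W]=0$, we have $\E[\mu\ind\{\phi>t\}\mid W]\le p_t(1-p_t)$. Integrating over $t\in\mathbb R$ and over $W$ gives
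\begin{equation}\label{eq:gini}
\E[\mu\phi]\le\tfrac12\E|\phi-\wt\phi| .
\end{equation}

Let $\chi(t)=\int_0^t\clip(s)\,ds$. The functional
\[
\phi\mapsto\tfrac12\E[\chi(\phi-\wt\phi)]-\E[\mu\phi]+\tfrac\rho2\E[\phi^2]
\]
is continuous and strongly convex on $L^2(P)$, so it has a minimizer $\phi_\rho$. The first-order condition is
\[
\mu_\rho:=\E[g_\rho\mid X,W]=\mu-\rho\,\phi_\rho .
\]
Multiply by $\phi_\rho$, symmetrize and use \eqref{eq:gini}. With $\Delta=\phi_\rho-\wt\phi_\rho$, we obtain
\[
\rho\,\E[\phi_\rho^2]\le\tfrac12\E\bigl[|\Delta|-\Delta\clip(\Delta)\bigr]\le\tfrac18 .
\]
Hence $\E[(\mu_\rho-\mu)^2]\le\rho/8$, which is the first claim.

Now take three conditionally i.i.d.\ copies of $X$ and order them by their values of $\phi_\rho$. Let $a$ and $b$ be the two consecutive gaps after clipping. The clipped total gap is $c=\min(a+b,1)$. Symmetrizing over the three copies,
\[
\E[g_\rho^2\mid W]=\tfrac13\E[a^2+b^2+c^2\mid W],\qquad
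\E[\mu_\rho^2\mid W]=\tfrac13\E[ac+bc-ab\mid W].
\]
Since $\max(a,b)\le c\le a+b$, we have $(a+b-c)^2\le ab\le ac+bc-ab$. Therefore
\[
a^2+b^2+c^2=2(ac+bc-ab)+(a+b-c)^2\le3(ac+bc-ab),
\]
and so $\E[g_\rho^2\mid W]\le3\E[\mu_\rho^2\mid W]$.

Let $g^\star$ be a weak limit of $g_\rho$ along a sequence $\rho\to0$. It is a bet, and $\E[g^\star\mid X,W]=\mu$. Weak lower semicontinuity of the $L^2$ norm, applied on each event determined by $W$, gives \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) Lemma~\ref{lem:impl} provides $g^\star$. For any bet $g$, Lemma~\ref{lem:iron} gives
\[
\E_Q\Bigl[\frac{E_B^g}{E^\star}\Bigr]=\E_P[H(1+g)]=\tfrac12\E_P\bigl[H(1+g)+\wt H(1-g)\bigr]\le\E_P[\max(H,\wt H)]=1 .
\]
The choice $g=0$ and the bound $E^\star\le2$ show that $\log E^\star$ is $Q$-integrable. Jensen's inequality then gives $\Gamma_\infty=\E_Q[\log E^\star]$. The formula for $I-\Gamma_\infty$ follows from $L=HE^\star$.

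(ii) The difference $I-\Gamma_\infty$ is the Kullback--Leibler divergence of $Q$ from the probability measure $E^\star\,dP$. If it vanishes, then $L=E^\star$ a.s., and the quantile bound in the proof of Lemma~\ref{lem:iron} is the stated condition. Conversely, the condition says that $C_W(v)\ge v$. Then $\check C_W(v)=v$ and $H=1$.

(iii) The derivative of $C_W$ is a.e.\ $\ell_W(\sqrt v)/(2\sqrt v)$, so $C_W$ is convex. Also, $\ell_W$ is strictly increasing where it is positive. Hence $H=L/(2U)$ a.s.\ on $\{L>0\}$, and $E^\star=2U$. By the definition of $U$, this is $E_\infty^g$ for $g=\operatorname{sign}(L-\wt L)$.

(iv) Take $T=-\phi_\rho$ and fix $\lambda<1$. As $\rho\to0$, $\mu_\rho\to\mu$ in $P$-probability, and hence in $Q$-probability. By bounded convergence and concavity,
\[
\E_Q[\log(1+\lambda\mu_\rho)]\to\E_Q[\log(1+\lambda\mu)]\ge\lambda\Gamma_\infty .
\]
It remains to let $\lambda\to1$.
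\end{proof}

\subsection{Number of dummies (Theorem~\ref{thm:finite})}

\begin{proof}
Take $g^\star$ and $\mu$ from Lemma~\ref{lem:impl}, and let $v=\operatorname{Var}(g^\star\mid X,W)\le1$.

\medskip\noindent\textbf{Step 1 (conditional bound).}
Condition on $(X,W)$ with $e:=E^\star>0$, which holds $Q$-a.s. The variables $\omega_b=1+g^\star(X,\wt X_b,W)$ are i.i.d.\ in $[0,2]$, with mean $e$ and variance $v$. Let $\omega_0$ be one more independent copy and $\Sigma=\omega_1+\dots+\omega_B$. Then $E_B^{\lambda g^\star}=(4+\Sigma)/(B+4)$.

The size-biased law of $\omega_0$ has mean $M=e+v/e\le2$. Exchangeability, followed by Jensen's inequality under that law, gives
\[
\frac1{B+1}\ge\E\Bigl[\frac{\omega_0}{\omega_0+\Sigma}\Bigr]\ge e\,\E\Bigl[\frac1{M+\Sigma}\Bigr].
\]
The map $y\mapsto y/(1+(4-M)y)$ is increasing and concave, and it sends $1/(M+\Sigma)$ to $1/(4+\Sigma)$. Hence $\E[1/(4+\Sigma)]\le1/(Be+4-v/e)$. By Jensen's inequality and concavity of the logarithm,
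\[
\E\bigl[\log E_B^{\lambda g^\star}\bigr]\ge\log\frac{Be+4-v/e}{B+4}\ge\frac{B\log e+4\log(1-v/(4e))}{B+4}.
\]
We have $v/(4e)\le1/2$, and $\log(1-y)\ge-2y\log2$ on $[0,1/2]$. Averaging under $Q$ and using $L=HE^\star$,
\begin{equation}\label{eq:fin}
\E_Q\bigl[\log E_B^{\lambda g^\star}\bigr]\ge\frac{B\,\Gamma_\infty-2\log2\cdot\E_P[Hv]}{B+4}.
\end{equation}

\medskip\noindent\textbf{Step 2 (the variance is controlled by the e-power).}
Let $G=\E_P[(H-\wt H)_+]=\E_P[(\wt H-H)_+]$. By Lemma~\ref{lem:iron}, $G=1-\E_P[H]=\E_P[H\mu]$. By \eqref{eq:three}, $\E_P[v\mid W]\le2\E_P[\mu^2\mid W]$. Given $W$, the variable $\wt H$ is independent of $(v,\mu)$. Since $v\le1$ and $\mu^2\le1$,
\[
\E_P[Hv]\le\E_P[\wt Hv]+G\le2\E_P[\wt H\mu^2]+G\le2\E_P[H\mu^2]+3G .
\]
For $|\mu|\le1$, Taylor's formula gives
\[
(1+\mu)\log(1+\mu)-\mu=\mu^2\int_0^1\frac{1-s}{1+s\mu}\,ds\ge(2\log2-1)\,\mu^2 .
\]
Thus $\Gamma_\infty=\E_P[H(1+\mu)\log(1+\mu)]\ge G+(2\log2-1)\E_P[H\mu^2]$. As $3<2/(2\log2-1)$, we conclude that
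\[
2\log2\cdot\E_P[Hv]\le\frac{4\log2}{2\log2-1}\,\Gamma_\infty\le8\,\Gamma_\infty .
\]
Substituting in \eqref{eq:fin} proves the theorem.
\end{proof}

\subsection{Pairwise exchangeability (Proposition~\ref{prop:null})}

\begin{proof}
For antisymmetric $g$, write $\bar g=\frac1B\sum_bg(X,\wt X_b,W)$. A law belongs to $\mathcal P_B^{\mathrm{pair}}$ exactly when $\bar g$ has mean zero for every bounded antisymmetric $g$. This proves validity.

On a finite space these are finitely many linear constraints. Every e-variable $E$ is finite, because the uniform law belongs to the null. Linear programming duality gives
\[
1\ge\max_{P'\in\mathcal P_B^{\mathrm{pair}}}\E_{P'}[E]=\min_g\,\max\,(E-\bar g),
\]
where $g$ ranges over the real antisymmetric functions and the inner maximum is over the sample space. So $0\le E\le1+\bar g$ for some such $g$. Evaluating at points where all dummies coincide gives $g\ge-1$. By antisymmetry $g\le1$, so $g$ is a bet.
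\end{proof}

\subsection{Weak signals (Equation~\eqref{eq:weak})}

\begin{proof}
Let $\sigma^2=\E_P[\xi^2]$ and note that $\E_P[\xi\mid W]=0$. Then $I=\delta^2\sigma^2/2+O(\delta^3)$. In the notation of the proof of Theorem~\ref{thm:main}, Gibbs' inequality gives $\sum_iL_i\log e_i\le\sum_iL_i\log(L_i/\bar L)$. Hence
\[
\Gamma_B\le I-\E_P[\bar L\log\bar L]=\frac B{B+1}\,\frac{\delta^2\sigma^2}2+O(\delta^3).
\]
The bet $\lambda(L-\wt L)$ has e-power $\delta^2\sigma^2\bigl[\lambda-\frac{\lambda^2}2(1+\frac1B)\bigr]+O(\delta^3)$. This matches the upper bound at $\lambda=B/(B+1)$.
\end{proof}

\end{document}
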